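# A SHORT PROOF OF THE TRIPARTITION THEOREM IN (DEGENERATE) CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we consider a solvable convex quadratic program whose right-hand side moves along a line. Berkelaar, Jansen, Roos and Terlaky proved that the domain of the optimal value function splits into finitely many intervals of constant tripartition, and that this function is continuous, convex and piecewise quadratic on its domain. We derive their theorem from standard duality and one observation: each support of an optimal solution occurs on an interval of parameter values. Nondegeneracy, strict convexity and strict complementarity are not assumed. We then show that the support of any one primal–dual optimal solution determines the tripartition. Finally, we show that one direction of their characterization of transition-points by derivatives is false, and prove a corrected version for interior points of the domain.

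**Key words:** Convex Quadratic Programming, Parametric Programming, Supports, Tripartitions, Transition-Points, Efficient Frontier.

## 1 Introduction

In this paper we study the convex quadratic programming (CQP) problem with one parameter in the right-hand side. The piecewise quadratic shape of its optimal value goes back to Markowitz [14]. For linear programming (LP), Adler and Monteiro [1] described the pieces without using bases. Berkelaar, Jansen, Roos and Terlaky [3] did the same for CQP by means of the *tripartition*, which records the primal variables and dual slacks that can be positive at an optimum. Their main result [3, Theorem 3.3] states that the tripartition is constant on the members of a finite partition of the domain into intervals, and that the optimal value function is continuous, convex and piecewise quadratic. See also Berkelaar et al. [4] and, for simultaneous perturbations, Ghaffari Hadigheh et al. [10].

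The proof in [3] rests on the lemma that a tripartition which occurs at two parameter values also occurs between them. To prove this lemma one interpolates two maximal complementary solutions (Güler and Ye [12]), extrapolates beyond one of them, recombines the result with a hypothetical solution of larger support, and reaches a contradiction. Mohammad-Nezhad and Terlaky [15, Lemma 3.2] use the same argument in semidefinite programming.

A second line of work splits the optimality conditions into finitely many linear systems; see Eaves [8], Robinson [16] and Bank et al. [2]. Recent versions, which allow several parameters and nonconvex objectives, obtain affine solutions from a polyhedral selection theorem (Lee et al. [13, Claim 3.2]) or from generalized inverses (Del Pia [6, Proposition 9]). These two results concern the optimal value and do not treat the tripartition.

Our proof borrows the finite splitting from this second line and linear interpolation from [3]. Intervals on which a support persists have also been studied before, notably by Ghaffari Hadigheh and Terlaky [11]. What we add is to consider these intervals for *all* primal–dual supports at once. Between consecutive endpoints the family of supports that occur cannot change, so neither can its union, which is the tripartition. The central lemma of [3] thus drops out of the proof. We need no maximal complementary solutions, extrapolation, selection theorem or matrix inverse.

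Section 2 fixes the notation. The complete proof of the main theorem consists of Lemma 2.1 and Section 3.1; the rest of the paper is supplementary. In Section 3.2 we recover the central lemma of [3] from a stronger statement. Section 3.3 treats [3, Theorem 3.7], according to which the tripartition changes exactly where the first or second derivative of the optimal value fails to exist. We prove one implication, refute the other, and give a correct equivalence. Section 4 shows that the failure also occurs for efficient frontiers.

## 2 Problem description

Let $A$ be an $m\times n$ matrix, $Q$ a symmetric positive semidefinite $n\times n$ matrix, $c\in\mathbb R^n$ and $b,\Delta b\in\mathbb R^m$. For $\lambda\in\mathbb R$ consider

$$(\mathrm{QP}_\lambda)\qquad \min_x\ \Big\{c^Tx+\tfrac12x^TQx\ :\ Ax=b+\lambda\Delta b,\ x\ge0\Big\},$$

$$(\mathrm{QD}_\lambda)\qquad \max_{u,y,s}\ \Big\{(b+\lambda\Delta b)^Ty-\tfrac12u^TQu\ :\ A^Ty+s-Qu=c,\ s\ge0\Big\}.$$

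As in [3], both problems are assumed solvable for one value of $\lambda$. The dual is then feasible for every $\lambda$. Let $\Lambda$ be the set on which its optimal value $\phi(\lambda)$ is finite.

An *optimal solution at $\lambda$* is a triple $z=(x,y,s)$ satisfying

$$Ax=b+\lambda\Delta b,\qquad A^Ty+s-Qx=c,\tag{1}$$

$$x\ge0,\qquad s\ge0,\qquad x^Ts=0.\tag{2}$$

We write $Z_\lambda$ for the set of these triples.

Like [3], we use the classical duality theorem for a single CQP problem with feasible dual (Frank and Wolfe [9], Dorn [7], together with Farkas' lemma). It reads as follows.

> If $(\mathrm{QP}_\lambda)$ is infeasible, then $(\mathrm{QD}_\lambda)$ is unbounded. Otherwise both problems are solvable with the same value. In that case $x$ solves $(\mathrm{QP}_\lambda)$ if and only if it extends to a triple in $Z_\lambda$, and each such triple solves $(\mathrm{QD}_\lambda)$.

The *support* of a triple $z$ is the pair of index sets

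$$\sigma(z):=\big(\{i:x_i>0\},\ \{i:s_i>0\}\big).$$

For $x,s\ge0$, the condition $x^Ts=0$ says that these two sets are disjoint. So complementarity depends only on the support. The *tripartition* $\pi_\lambda=(\mathcal B_\lambda,\mathcal N_\lambda,\mathcal T_\lambda)$ at $\lambda\in\Lambda$ is given by

$$(\mathcal B_\lambda,\mathcal N_\lambda):=\bigcup_{z\in Z_\lambda}\sigma(z),\qquad \mathcal T_\lambda:=\{1,\dots,n\}\setminus(\mathcal B_\lambda\cup\mathcal N_\lambda),\tag{3}$$

where unions of pairs are taken componentwise. Below, *quadratic* means polynomial of degree at most two, and a single point counts as an interval.

The first lemma is standard.

**Lemma 2.1** *$\Lambda$ is a closed interval, and $\phi$ is convex and continuous on $\Lambda$.*

**Proof:** By duality, $\lambda\in\Lambda$ if and only if $b+\lambda\Delta b$ lies in the closed convex cone $\{Ax:x\ge0\}$. Hence $\Lambda$ is a closed interval. The dual problem expresses $\phi$ as a supremum of affine functions of $\lambda$, so $\phi$ is convex and lower semicontinuous. A finite convex function on an interval lies below its chords, so it is also upper semicontinuous, endpoints included. □

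## 3 Analysis

### 3.1 Basic properties

For a pair $S$ of index sets, put

$$J(S):=\{\lambda\ :\ \text{some } z\in Z_\lambda \text{ has } \sigma(z)=S\}.$$

**Lemma 3.1** *Each nonempty $J(S)$ is an interval on which $\phi$ is quadratic.*

**Proof:** Let $\lambda_0<\lambda_1$ belong to $J(S)$, with optimal solutions $z^0,z^1$ of support $S$. For $\lambda\in[\lambda_0,\lambda_1]$ the triple

$$z(\lambda):=z^0+\frac{\lambda-\lambda_0}{\lambda_1-\lambda_0}\,(z^1-z^0)\tag{4}$$

satisfies (1), has $x(\lambda),s(\lambda)\ge0$, and has support $S$. Hence it lies in $Z_\lambda$. Thus $[\lambda_0,\lambda_1]\subseteq J(S)$, and on this segment $\phi(\lambda)=c^Tx(\lambda)+\frac12x(\lambda)^TQx(\lambda)$ is quadratic. Enlarging the segment within $J(S)$ gives the same polynomial, because polynomials that agree on a segment are equal. □

The main theorem of [3] follows.

**Theorem 3.2** *(i) $\Lambda$ has a partition into finitely many points and open intervals, on each of which the tripartition is constant.*

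*(ii) $\phi$ is continuous and convex on $\Lambda$, and quadratic on each member of this partition.*

**Proof:** The finitely many intervals $J(S)$ have union $\Lambda$. Cut $\Lambda$ at all their finite endpoints. This gives finitely many points and open intervals, each of which is either contained in or disjoint from any given $J(S)$. On such a part, therefore, the same supports occur for every $\lambda$, and (3) gives (i). Each part lies in some $J(S)$, so Lemmas 3.1 and 2.1 give (ii). □

### 3.2 Supports and intervals

We now show that each tripartition occupies a single interval. We start from the usual monotonicity identity (cf. [3, Lemma 2.1]).

**Lemma 3.3** *If $z^0\in Z_{\lambda_0}$ and $z^1\in Z_{\lambda_1}$, then*

$$(\lambda_1-\lambda_0)\,\Delta b^T(y^1-y^0)=(x^1-x^0)^TQ(x^1-x^0)+(x^0)^Ts^1+(x^1)^Ts^0.\tag{5}$$

*In particular, for $\lambda\in\Lambda$ the sets $\mathcal B_\lambda$ and $\mathcal N_\lambda$ are disjoint, and $g(\lambda):=Qx$ is the same for all $z\in Z_\lambda$.*

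**Proof:** By (1), $A^T(y^1-y^0)=Q(x^1-x^0)-(s^1-s^0)$. Multiply by $(x^1-x^0)^T$, and use $A(x^1-x^0)=(\lambda_1-\lambda_0)\Delta b$ and (2). This gives (5). If $\lambda_0=\lambda_1$, the three nonnegative terms on the right must vanish, which gives the other claims. □

Consequently, averaging finitely many triples of $Z_\lambda$ whose supports exhaust the union in (3) gives an optimal solution with support $(\mathcal B_\lambda,\mathcal N_\lambda)$. Such a solution is called *maximal complementary* [12]. The next lemma does not require maximality.

**Lemma 3.4** *If some $z\in Z_\lambda$ and some $w\in Z_\mu$ have the same support, then $\pi_\lambda=\pi_\mu$.*

**Proof:** Take any $z'\in Z_\lambda$ and put $w':=w+\varepsilon(z'-z)$ with $\varepsilon>0$ small. Then $w'$ satisfies (1) at $\mu$. It is positive on the common support of $z$ and $w$, and its other $x$- and $s$-coordinates equal those of $\varepsilon z'$. So its $x$- and $s$-parts are nonnegative, and $\sigma(w')=\sigma(z)\cup\sigma(z')$. This is a disjoint pair by Lemma 3.3, whence $w'\in Z_\mu$. Since $z'$ was arbitrary, $\mathcal B_\lambda\subseteq\mathcal B_\mu$ and $\mathcal N_\lambda\subseteq\mathcal N_\mu$. Symmetry gives equality. □

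The small step used here is familiar as composition of sign vectors in oriented matroids [5]. The point constructed in stages in the proof of [3, Lemma 3.1] can also be rewritten in the form $w+\varepsilon(z'-z)$.

**Theorem 3.5** *Let $\pi=(\mathcal B,\mathcal N,\mathcal T)$ be the tripartition at some point of $\Lambda$. Then*

$$\{\lambda\in\Lambda:\pi_\lambda=\pi\}=J(\mathcal B,\mathcal N).$$

*This set is a point or an open interval, and $\phi$ is quadratic on it. Between two of its points, the interpolation (4) of maximal complementary solutions is maximal complementary.*

**Proof:** Maximal complementary solutions give the inclusion $\subseteq$, and Lemma 3.4 then gives $\supseteq$. If the set contains two points $\lambda_0<\lambda_1$, the positive coordinates in (4) remain positive slightly beyond both ends, while the zero coordinates of $x$ and $s$ remain zero. So the set is open. The remaining claims follow from Lemma 3.1 and its proof. □

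### 3.3 Derivatives and transition-points

In the terminology of [3], the open intervals in Theorem 3.5 are the *curvilinearity intervals* and the single points are the *transition-points*.

A triple $z\in Z_\lambda$ is dual feasible at every $\mu\in\Lambda$, so $\phi(\mu)\ge\phi(\lambda)+(\mu-\lambda)\Delta b^Ty$. Hence, at an interior point of $\Lambda$ where $\phi$ is differentiable,

$$\phi'(\lambda)=\Delta b^Ty\qquad\text{for all } z\in Z_\lambda.\tag{6}$$

**Corollary 3.6** *Let $\lambda_0<\lambda_1$ lie in one curvilinearity interval $I$. Let $z^0\in Z_{\lambda_0}$, $z^1\in Z_{\lambda_1}$ and $v:=(x^1-x^0)/(\lambda_1-\lambda_0)$. Then on $I$ the map $g$ is affine with slope $Qv$, and*

$$\phi(\lambda)=\phi(\lambda_0)+(\lambda-\lambda_0)\Delta b^Ty^0+\tfrac12(\lambda-\lambda_0)^2\,v^TQv.$$

*In particular, $\phi$ is affine on $I$ if and only if $Qx^0=Qx^1$.*

**Proof:** Interpolating maximal complementary solutions shows that $g$ is affine on every segment in $I$, hence on $I$. Its slope is then $Qv$. The tripartitions at $\lambda_0$ and $\lambda_1$ agree, so the last two terms of (5) vanish. With (6) we get $\phi'(\lambda_1)-\phi'(\lambda_0)=(\lambda_1-\lambda_0)v^TQv$. As $\phi$ is quadratic on $I$, the formula follows. □

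Thus a point where $\phi'$ or $\phi''$ does not exist is a transition-point. This is one half of [3, Theorem 3.7]. The other half is false.

**Example 3.7** Consider

$$\min\Big\{\tfrac12(x_1^2+x_2^2)\ :\ x_1-x_2=\lambda,\ x\ge0\Big\}.$$

For every $\lambda$ the system (1)–(2) has a unique solution, given in the table.

| | $x$ | $y$ | $s$ | $\mathcal B$ | $\mathcal N$ | $\mathcal T$ |
|---|---|---|---|---|---|---|
| $\lambda<0$ | $(0,-\lambda)$ | $\lambda$ | $(-\lambda,0)$ | $\{2\}$ | $\{1\}$ | $\emptyset$ |
| $\lambda=0$ | $(0,0)$ | $0$ | $(0,0)$ | $\emptyset$ | $\emptyset$ | $\{1,2\}$ |
| $\lambda>0$ | $(\lambda,0)$ | $\lambda$ | $(0,\lambda)$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |

So $0$ is a transition-point, although $\phi(\lambda)=\frac12\lambda^2$ on all of $\mathbb R$. The proof in [3] asserts that the mean of the solutions at $-1$ and $1$ is optimal at $0$. Here that mean is $(\frac12,\frac12)$, which is not optimal. ■

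In this example the transition is visible in the map $g(\lambda)=Qx$. Replacing the second derivative of $\phi$ by the first derivative of $g$ gives a correct criterion.

**Theorem 3.8** *An interior point $\lambda^*$ of $\Lambda$ is a transition-point if and only if at least one of $\phi$ and $g$ is not differentiable at $\lambda^*$.*

**Proof:** On a curvilinearity interval both maps are differentiable, by Corollary 3.6.

Conversely, suppose both are differentiable at $\lambda^*$. Choose an open interval $U$ around $\lambda^*$ such that each half of $U\setminus\{\lambda^*\}$ lies in one curvilinearity interval. Let $v$ and $\tilde v$ be vectors given by Corollary 3.6 for the two halves.

Since $g$ is differentiable at $\lambda^*$, it is affine on $U$ with slope $Qv=Q\tilde v$. It follows that $v^TQv=v^TQ\tilde v=\tilde v^TQ\tilde v$. The two quadratic pieces of $\phi$ therefore have the same value, slope and second derivative at $\lambda^*$. So $\phi$ is quadratic on $U$, with $\phi''=v^TQv$.

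Take $\lambda_0<\lambda^*<\lambda_1$ in $U$, with optimal solutions $z^0,z^1$. By (6), the left side of (5) equals $(\lambda_1-\lambda_0)^2v^TQv$. So does the first term on the right, because $Q(x^1-x^0)=(\lambda_1-\lambda_0)Qv$. Hence $(x^0)^Ts^1=(x^1)^Ts^0=0$.

For $\lambda_0<\lambda<\lambda_1$ the triple (4) is therefore optimal, with the fixed support $\sigma(z^0)\cup\sigma(z^1)$. By Lemma 3.4 the tripartition is constant on $(\lambda_0,\lambda_1)$, so $\lambda^*$ is not a transition-point. □

For LP we have $g=0$. Theorem 3.8 then reduces to the known fact that the interior transition-points are the breakpoints of $\phi$ [1].

## 4 Application to mean–variance models

Let $V$ be a covariance matrix, $r$ a vector of expected returns and $e$ the all-one vector. The model of Markowitz,

$$\min_x\Big\{\tfrac12x^TVx\ :\ e^Tx=1,\ r^Tx=\lambda,\ x\ge0\Big\},$$

has the form $(\mathrm{QP}_\lambda)$. By Theorem 3.2 the attainable returns split into finitely many intervals. On each of them the minimum variance is quadratic, and the set of assets held in some optimal portfolio is fixed. This includes singular $V$.

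These intervals cannot always be read off from the efficient frontier, even when $V$ is positive definite.

**Example 4.1** Take

$$r=\begin{pmatrix}1\\2\\3\end{pmatrix},\qquad V=\operatorname{diag}(1,0,1)+rr^T=\begin{pmatrix}2&2&3\\2&4&6\\3&6&10\end{pmatrix}.$$

Then $V$ is positive definite and $\Lambda=[1,3]$. Every feasible portfolio has $x_3-x_1=\lambda-2$, so

$$x^TVx=x_1^2+x_3^2+\lambda^2=(\lambda-2)^2+\lambda^2+2x_1x_3.$$

The optimal portfolio is the one with $x_1x_3=0$. It equals $(2-\lambda,\lambda-1,0)$ on $[1,2]$ and $(0,3-\lambda,\lambda-2)$ on $[2,3]$. Thus $\mathcal B_\lambda$ is $\{1,2\}$ on $(1,2)$, is $\{2\}$ at $\lambda=2$, and is $\{2,3\}$ on $(2,3)$. Yet the whole frontier is the single increasing parabolic arc $\phi(\lambda)=\lambda^2-2\lambda+2$. ■

## 5 Concluding remarks

We have obtained the main theorem of [3] from duality, linear interpolation and the finiteness of the set of supports. The same proof covers a perturbation $c+\lambda\Delta c$ with fixed $b$. In that case $\Lambda$ is the set where the dual is feasible, which is a projection of a polyhedron and hence a closed interval. The function $\phi$ is an infimum of affine functions, hence concave and continuous on $\Lambda$. Section 3.1 then holds as written, with "concave" in place of "convex". The computation of the intervals, for which [3] proposes an algorithm, has not been considered here.
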